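# Importance-Weighted Partial Models at Arbitrarily Long Horizons: A Logarithmic Rate and a Cauchy Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

An importance-weighted partial model is a Markov model over observations, fitted to off-policy data after weighting each transition by the likelihood ratio of its entire past. It is known to be consistent when the horizon $H$ is fixed and the number of trajectories $n$ grows. The weights degenerate once $H$ exceeds a multiple of $\log n$, which suggests that the unclipped method needs exponentially many trajectories. We show that it does not. If the hidden chain is irreducible under the evaluation policy, the error is $O(1/\log n)$ in probability, uniformly over all horizons, including $H=\infty$. No estimator has a better worst-case rate. Under a non-lattice condition, the rescaled error converges to a Cauchy distribution, which appears at the sharp threshold $H=(\log n)/D$, where $D$ is the divergence per step between the two policies. At infinite horizon, almost sure convergence fails, but deleting one trajectory restores it. When the population contains fixed hidden types, the method instead converges to an explicit limit that is generally incorrect.

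**Keywords:** Partial Observability, Off-Policy Evaluation, Curse of Horizon, Heavy Tails

## 1. Introduction

Models used for policy evaluation are often learned from records that are long but not numerous. A clinical dataset, for example, may follow a few thousand patients through hundreds of decisions each, while measuring only part of each patient's state. Chaudhari et al. (2023) observed that a Markov model fitted to such observations, a *partial model*, depends on the policy that collected them. Their importance-weighted partial model (IWPM) corrects for this by weighting each transition with the product of all importance ratios up to that point. They prove consistency as the number of trajectories grows, and clip the weights to handle long episodes. Chaudhari et al. (2024) extend the approach to state abstractions.

These guarantees let $n$ grow at a fixed horizon. In long records, however, almost every transition receives a weight that is numerically zero. We therefore ask: *what does the unclipped model learn when the horizon is far too long for importance sampling to work?*

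The answer depends on a particular feature of IWPM: it pools all time steps *before* it normalizes. We show that it consequently chooses its own effective horizon, of order $\log n$ (Lemma 3). This gives an error bound that does not depend on $H$ (Theorem 4) and cannot be improved by any estimator (Theorem 5). We then find the limit law of the model and of its return estimate (Theorem 7 and Corollary 8), and identify two ways in which the method fails (Theorems 9 and 10).

Earlier analyses of unclipped weights are negative. Importance sampling needs a sample size exponential in the divergence (Chatterjee and Diaconis, 2018), and its ordinary form tends to zero at long horizons (Liu et al., 2020). Positive results under partial observability use other estimators and additional structure. Zhang and Jiang (2025) assume coverage and revealing conditions. Hu and Wager (2023) use weights over a tuned window and assume that the hidden dynamics contract in total variation. Under that assumption their polynomial rate is much faster than ours. Our bound needs neither a window nor a contraction.

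Several probabilistic ideas below come from other work. The total weight of a trajectory is a *perpetuity*, whose power-law tails were found by Kesten (1973) and Goldie (1991), and by Roitershtein (2007) for Markov coefficients. We adapt their renewal argument to characteristic functions. Our scale constant and degeneracy criterion have the same form as theirs. Related limits with tail index one occur for random walks in random environments (Kesten et al., 1975) and for dynamic weighting in Monte Carlo (Liu et al., 2001). A similar logarithmic threshold occurs for sums of random exponentials (Ben Arous et al., 2005). To our knowledge, the horizon-free guarantee, its optimality, and the limit law are new for off-policy evaluation.

## 2. Problem Setup

**Environment and Data:** We consider a finite POMDP $(\mathcal S,\mathcal O,\mathcal A,p,\Omega,R,d_0)$ with observations $O_t=\Omega(S_t)$ and rewards $R(S_t,A_t,S_{t+1})\in[0,1]$. The behavior policy $\pi_b$ and evaluation policy $\pi_e$ are known functions of the current observation. The data are $n$ independent trajectories of $\pi_b$, each recorded for $H\in\{1,2,\dots,\infty\}$ steps. We treat $H$ as a known time limit, rather than a termination event to be learned, and measure return per step.

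**Assumption 1** *There is $\varepsilon\in(0,1/2]$ such that $\pi_b(o,a)\ge\varepsilon$ whenever $\pi_e(o,a)>0$.*

**Assumption 2** *Under $\pi_e$, the hidden chain is irreducible on the set $\mathcal S_e$ of states reachable from $d_0$. The two policies differ at some observation in $\Omega(\mathcal S_e)$.*

**Notation:** We write $\mathbb E_b,\mathbb E_e$ for expectations under the two policies, with a superscript $s$ when $S_0=s$. Let
$$X_t=(S_t,A_t,S_{t+1}),\qquad w_t=\frac{\pi_e(O_t,A_t)}{\pi_b(O_t,A_t)},\qquad \rho_t=w_0\cdots w_t,\qquad \rho_{-1}=1 .$$
Let $\nu$ be the stationary law of $X_t$ under $\pi_e$, and define
$$g=\nu(R),\qquad D=\nu(\log w)>0,\qquad T_n=\min\{H,(\log n)/D\}.$$
Thus $g$ is the long-run return per step, and $D$ is the average Kullback–Leibler divergence between the policies. For a function $f$ of a transition, put $\nu_H(f)=H^{-1}\sum_{t<H}\mathbb E_e f(X_t)$, with $\nu_\infty=\nu$.

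**The Estimator:** Let $W_H(f)=\sum_{t<H}\rho_t f(X_t)$, with a superscript $i$ for the $i$th trajectory, and let
$$\hat\mu(f)=\frac{\sum_{i\le n}W_H^i(f)}{\sum_{i\le n}W_H^i(1)},$$
where $0/0=0$. The IWPM is
$$\hat p(o,a,o')=\frac{\hat\mu(\mathbf 1\{o,a,o'\})}{\hat\mu(\mathbf 1\{o,a\})},\qquad \hat R(o,a,o')=\frac{\hat\mu(R\,\mathbf 1\{o,a,o'\})}{\hat\mu(\mathbf 1\{o,a,o'\})}.\tag{1}$$
Replacing $\hat\mu$ by $\nu$ gives the long-run partial model $(\bar p,\bar R)$. We consider only entries whose limiting denominator is positive. The return estimate $\hat g$ is the long-run return per step of $\pi_e$ in the model (1), defined arbitrarily if that model is reducible on $\Omega(\mathcal S_e)$.

**Two Parameters:** The *bias function* $h_f$ is the solution on $\mathcal S_e$, with stationary mean zero, of
$$h_f(s)=\mathbb E_e^s[f(X_0)-\nu(f)+h_f(S_1)].$$
We set $B_f=1+\max h_f-\min h_f$. The *separation time* $m$ is the least integer such that $\mathbb E_b^s\sqrt{\rho_{m-1}}\le 1/2$ for all $s\in\mathcal S_e$. It measures how long it takes to tell the policies apart, and it is finite by Lemma 11.

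## 3. Challenges Arising from Long Horizons

The fixed-horizon consistency proof applies the law of large numbers separately to each numerator and denominator in (1). Two effects invalidate this argument at long horizons.

**Vanishing Weights:** Each $\rho_t$ has mean one, but $\sum_t\rho_t$ is almost surely finite. For fixed $n$, the per-decision estimate $\sum_iW^i_H(R)/(nH)$ therefore tends to zero as $H\to\infty$, whatever the true return. The late steps of a trajectory account for most of the expectation of this estimate and almost none of its value.

**Infinite Expected Weight:** Suppose that there are two actions, $\pi_b$ is uniform, and $\pi_e$ is deterministic. If exactly the first $k$ logged actions agree with $\pi_e$ before a disagreement, then $W_\infty(1)=2^{k+1}-2$. This has probability $2^{-k-1}$, so the total weight is the payoff of a St. Petersburg game. In general $\mathbb E_bW_\infty(1)=\infty$, and (1) is a ratio of two divergent sample means.

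## 4. Our Approach: Following the Weights up to Level $n$

Among $n$ trajectories, weights much larger than $n$ do not occur, while much smaller weights occur at roughly their expected frequencies. The weighted data should therefore resemble $n$ runs of $\pi_e$, each stopped when its likelihood ratio reaches $n$. Under $\pi_e$ this takes about $(\log n)/D$ steps. The first result makes this precise. Assumptions 1 and 2 hold unless stated otherwise, and all proofs are in the Appendix.

**Lemma 3** *If $n\to\infty$ and $H\to\infty$ in any manner, with $H=\infty$ allowed, then $\sum_{i\le n}W_H^i(1)/(nT_n)\to1$ in probability.*

The total weight thus has order $n\log n$ at long horizons. Subtracting $\nu(f)$ from $f$ cancels this leading term and leaves a sum of order $n$.

**Theorem 4** *Let $f$ take values in $[0,1]$, and suppose that $\ell=\lfloor \log n/(2\log(1/\varepsilon))\rfloor\ge1$. For every $H\le\infty$ and $\delta\in(0,1)$, with probability at least $1-\delta-4/\sqrt n$,*
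$$|\hat\mu(f)-\nu_H(f)|\le\frac{3B_f+20\sqrt{B_f\,m}/\delta}{\ell}.$$

Neither $H$ nor the number of hidden states appears in the bound, and the estimator uses none of the parameters that do. For fixed $m$ and $\delta$, the bound has order $B_f\log(1/\varepsilon)/\log n$. This order is optimal whenever it is below one.

**Theorem 5** *Let $\varepsilon\le1/4$, let $b,n\ge1$ be integers, and put $L=\lceil\log(4n)/\log(1/\varepsilon)\rceil$. There are policies $\pi_b,\pi_e$ and two POMDPs satisfying Assumptions 1 and 2, with $m=1$ and $B_R\le b+1$, for which the following holds. Every estimator of $g$ from $n$ infinite trajectories has error at least $b/(2(L+b))$, with probability at least $3/8$, in one of the two POMDPs.*

To find the distribution of the error, we exclude periodic effects.

**Assumption 6** *The hidden chain is aperiodic under $\pi_e$. The products of the ratios $w$ along its closed walks are not all integer powers of a single number.*

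Under this assumption, $\sigma^2=\lim_t\operatorname{Var}_e(\log\rho_t)/t$ is positive. Write $\bar f=f-\nu(f)$. Call $f$ *degenerate* if some function $k$ on $\mathcal S_e$ satisfies
$$w_0\,\big(\bar f(X_0)+k(S_1)\big)=k(S_0)\tag{2}$$
on every transition from $\mathcal S_e$ that is possible under $\pi_b$. The left side is read as zero when $w_0=0$.

**Theorem 7** *Suppose that Assumption 6 holds. Let $n\to\infty$ and $H\to\infty$, with $H=\infty$ allowed, so that*
$$\frac{DH-\log n}{\sigma\sqrt{(\log n)/D}}\to z\in[-\infty,\infty].$$
*Then, for every $f$,*
$$T_n\big(\hat\mu(f)-\nu(f)\big)\xrightarrow{d}\mathbb E_{S_0\sim d_0}[h_f(S_0)]+\Phi(z)\,(\beta_f+\gamma_f\,\mathsf C),$$
*where $\mathsf C$ is a standard Cauchy variable and $\Phi$ is the standard normal distribution function. The constant $\beta_f$ is given by Equation (8), and*
$$\gamma_f=\frac{\pi}{2D}\sum_s\nu(S_0=s)\;\mathbb E_b^s\Big[|W_\infty(\bar f)|-|W_\infty(\bar f)-\rho_0\bar f(X_0)|\Big].$$
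*The scale $\gamma_f$ is positive if and only if $f$ is not degenerate.*

Below the threshold ($z=-\infty$), the leading error is just the effect of the initial state. Above it ($z=\infty$), further steps no longer reduce the error, and the Cauchy term is fully present. The transition takes $O(\sqrt{\log n})$ steps. Averaging a fixed number of independent runs leaves the limit law unchanged.

These results carry over to the model. Let $V$ and $Q$ be the differential state and action values of $\pi_e$ in $(\bar p,\bar R)$, and let $\Delta=R-g+V(O_1)-Q(O_0,A_0)$ be the corresponding temporal-difference error.

**Corollary 8** *As $n,H\to\infty$, each error below is $O_P(1/T_n)$ and equals $\hat\mu(f)+o_P(1/T_n)$, where $\nu(f)=0$.*

| Error | $f$ |
|---|---|
| $(\hat p-\bar p)(o,a,o')$ | $\mathbf 1\{o,a\}\,(\mathbf 1\{O_1=o'\}-\bar p(o,a,o'))/\nu(\mathbf 1\{o,a\})$ |
| $(\hat R-\bar R)(o,a,o')$ | $\mathbf 1\{o,a,o'\}\,(R-\bar R(o,a,o'))/\nu(\mathbf 1\{o,a,o'\})$ |
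| $\hat g-g$ | $\Delta$ |

*Under the hypotheses of Theorem 7, each error therefore has the limit law given there.*

## 5. Diagnostic Analysis

We now examine three consequences for the use of the method. All are analytical; we report no experiments.

**(a) Cauchy errors in the simplest domain:** Take one observation and two hidden states, $0$ and $1$. The next state is a fair coin flip and is also the reward. Let $\pi_b=(1/2,1/2)$ and $\pi_e=(3/4,1/4)$. The self-loops have ratios $3/2$ and $1/2$, so Assumption 6 holds. Here $\Delta=S_1-1/2$. The left side of (2) does not depend on $S_0$, so a solution $k$ would be constant, and no constant is a solution. The return estimate therefore has a nondegenerate Cauchy limit at long horizons.

**(b) The influence of one trajectory:** A single trajectory occasionally outweighs all the others. Such events determine the mean squared error, which is much larger than the square of the typical error.

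**Theorem 9** *Let $H=\infty$, and let $\hat\mu_n$ be computed from the first $n$ trajectories of an infinite independent sequence.*

1. *If $f$ is not degenerate, then $\limsup_n|\hat\mu_n(f)-\nu(f)|>0$ almost surely.*
2. *If $f$ is not degenerate, then $\mathbb E(\hat\mu_n(f)-\nu(f))^2=\Theta(1/\log n)$.*
3. *For each $n$, omit one trajectory with the largest value of $\sup_t\rho_t$. The resulting estimate converges to $\nu(f)$ almost surely, for every $f$.*

The almost sure guarantee at fixed horizons thus needs a repair at infinite horizon. The failure parallels that of Chow and Robbins (1961) for games with infinite mean. The repair follows the trimming idea of Diamond and Vaaler (1986).

**(c) Hidden types:** An unmeasured attribute that never changes, such as a patient's genotype, violates irreducibility. Each type then has its own effective horizon.

**Theorem 10** *In place of Assumption 2, suppose that $\mathcal S_e$ is a disjoint union of closed classes under $\pi_e$, each satisfying that assumption. Let class $j$ have initial probability $\lambda_j>0$, stationary law $\nu_j$ and divergence $D_j$, and put $T_{n,j}=\min\{H,(\log n)/D_j\}$. As $n,H\to\infty$,*
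$$\hat\mu(f)-\frac{\sum_j\lambda_jT_{n,j}\,\nu_j(f)}{\sum_j\lambda_jT_{n,j}}\to0\quad\text{in probability}.$$

When $H/\log n\to\infty$, the types are therefore weighted in proportion to $\lambda_j/D_j$, whereas the correct weights are $\lambda_j$.

For example, take two equally likely types. Observations are independent bits, equal to $1$ with probability $0.1$ for the first type and $0.9$ for the second. The reward is the observation, and actions have no effect. Let the policies differ only at observation $1$, so that $D_2=9D_1$. The true return per step is $0.5$. The IWPM converges to the partial model of $0.9\nu_1+0.1\nu_2$, which is irreducible and has return per step $0.18$.

Since $D_j\le\log(1/\varepsilon)$, discarding all data after step $\lfloor\log n/\log(1/\varepsilon)\rfloor$ makes the $T_{n,j}$ equal and restores the correct limit.

## 6. Conclusion

Pooling over time lets unclipped importance weights estimate a partial model at any horizon, provided that the hidden chain is irreducible. The rate is logarithmic, which is slow but optimal in the worst case, and beyond a sharp threshold the errors are Cauchy. Persistent hidden types produce a systematic error that shorter trajectories avoid. We have not identified the limit law in the lattice case, where Theorems 4, 9 and 10 still apply.

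## References

G. Alsmeyer. The Markov renewal theorem and related results. *Markov Processes and Related Fields*, 3:103–127, 1997.

G. Ben Arous, L. Bogachev, and S. Molchanov. Limit theorems for sums of random exponentials. *Probability Theory and Related Fields*, 132:579–612, 2005.

S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 28:1099–1135, 2018.

S. Chaudhari, P. S. Thomas, and B. Castro da Silva. Learning models and evaluating policies with offline off-policy data under partial observability. 2023.

S. Chaudhari, A. Deshpande, B. Castro da Silva, and P. S. Thomas. Abstract reward processes: Leveraging state abstraction for consistent off-policy evaluation. *NeurIPS*, 2024.

Y. S. Chow and H. Robbins. On sums of independent random variables with infinite moments and "fair" games. *PNAS*, 47:330–335, 1961.

H. Diamond and J. Vaaler. Estimates for partial sums of continued fraction partial quotients. *Pacific Journal of Mathematics*, 122:73–82, 1986.

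C. Goldie. Implicit renewal theory and tails of solutions of random equations. *Annals of Applied Probability*, 1:126–166, 1991.

Y. Hu and S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*, 51, 2023.

H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Mathematica*, 131:207–248, 1973.

H. Kesten, M. Kozlov, and F. Spitzer. A limit law for random walk in a random environment. *Compositio Mathematica*, 30:145–168, 1975.

J. S. Liu, F. Liang, and W. H. Wong. A theory for dynamic weighting in Monte Carlo computation. *Journal of the American Statistical Association*, 96:561–573, 2001.

Y. Liu, P.-L. Bacon, and E. Brunskill. Understanding the curse of horizon in off-policy evaluation via conditional importance sampling. *ICML*, 2020.

A. Roitershtein. One-dimensional linear recursions with Markov-dependent coefficients. *Annals of Applied Probability*, 17:572–608, 2007.

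Y. Zhang and N. Jiang. Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. *ICLR*, 2025.

## Appendix A. Preliminaries

Starting states always lie in $\mathcal S_e$. Constants $C$ and implicit constants may depend on the POMDP, the policies and $f$, but not on $n$ or $H$.

Let $\mathcal F_t$ be generated by $S_0,X_0,\dots,X_{t-1}$. For bounded $\mathcal F_{t+1}$-measurable $F$, we have the change of measure $\mathbb E_b[\rho_tF]=\mathbb E_e[F]$. For a stopping time $\tau$ with finite mean under $\pi_e$, optional stopping gives
$$\mathbb E_e^s\sum_{t<\tau}\bar f(X_t)=h_f(s)-\mathbb E_e^s\,h_f(S_\tau).\tag{3}$$
For $x\ge1$, define the stopping time $\tau_x=\inf\{t:\rho_{t-1}>x\}$. When it is finite, $\rho_{\tau_x-1}\in(x,x/\varepsilon]$.

**Lemma 11** *The separation time is finite, and the following hold for all $s$, $k\ge0$ and $x\ge1$.*

1. $\mathbb E_b^s\rho_{k-1}^{1/2}=\mathbb E_e^s\rho_{k-1}^{-1/2}\le2^{-\lfloor k/m\rfloor}$.
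2. $\mathbb P_b^s(\tau_x<\infty)\le1/x$.
3. *For $\alpha\in\{1/2,1\}$,* $\ \sum_{t\ge-1}\mathbb E_e^s[\rho_t^\alpha\mathbf 1\{\rho_t\le x\}]\le8mx^\alpha$.

*Proof.* Consider the matrix $K(s,s')=\sum_a\sqrt{\pi_e\pi_b}(\Omega(s),a)\,p(s,a,s')$ on $\mathcal S_e$. It is irreducible. Its row sums are at most one, and are smaller where the policies differ. Hence $K^k\to0$. Both expectations in part 1 equal $(K^k\mathbf 1)(s)$, so $m$ is finite and part 1 follows. Part 2 is Ville's inequality for the nonnegative martingale $\rho_t$.

For part 3, suppose that the weight first enters $(4^{-j-1}x,4^{-j}x]$ at time $u$. A visit at time $u+k$ requires $\rho_{u+k}/\rho_u<4$. By part 1 and Markov's inequality, this has conditional probability at most $2\cdot2^{-\lfloor k/m\rfloor}$. The expected number of visits is therefore at most $4m$. Summing $4m\,2^{-j}\sqrt x$ over $j\ge0$ proves the case $\alpha=1/2$. The case $\alpha=1$ follows because $\rho\le\sqrt{x\rho}$ when $\rho\le x$. ∎

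Part 1 implies that $\mathbb E_e^s\tau_x<\infty$. By subadditivity of the square root, it also shows that $\mathbb E_b^s(\sum_{t\ge k}\rho_t)^{1/2}$ is at most $2m$ and tends to zero with $k$. In particular, $W_\infty(f)$ converges absolutely almost surely.

**Lemma 12** *Let $f$ take values in $[0,1]$, and let $Y_x=\sum_{t<H}\rho_t\bar f(X_t)\mathbf 1\{t+1<\tau_x\}$. Then $|\mathbb E_bY_x|\le B_f$ and $\mathbb E_bY_x^2\le24B_fmx$.*

*Proof.* First let $H$ be finite, and write $\xi_t=\bar f(X_t)\mathbf 1\{t+1<\tau_x\}$. Changing measure gives $\mathbb E_bY_x=\mathbb E_e\sum_{t<H}\xi_t$. This sum differs by at most one term from $\sum_{t<\tau_x\wedge H}\bar f(X_t)$, so (3) gives the first bound.

The same argument gives $|\mathbb E_e[\sum_{t<u<H}\xi_u\mid\mathcal F_{t+1}]|\le B_f$. Expanding the square and changing measure at the later of the two times,
$$\mathbb E_bY_x^2=\sum_{t<H}\mathbb E_e\Big[\rho_t\xi_t\Big(\xi_t+2\sum_{t<u<H}\xi_u\Big)\Big]\le(1+2B_f)\sum_t\mathbb E_e[\rho_t\mathbf 1\{\rho_t\le x\}]\le24B_fmx .$$
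As $H\to\infty$, these variables converge almost surely and are bounded in $L^2$. Both bounds therefore pass to the limit. ∎

**Lemma 13** *Under $\mathbb P_e^s$, as $x\to\infty$, we have $D\tau_x/\log x\to1$ in $L^1$. Under Assumption 6, also $\sigma>0$ and*
$$\frac{D\tau_x-\log x}{\sigma\sqrt{(\log x)/D}}\xrightarrow{d}N(0,1).$$

*Proof.* We have $\log\rho_{\tau_x-1}=\log x+O(1)$, so the ergodic theorem gives $D\tau_x/\log x\to1$ almost surely. Applying (3) to $\log w$ gives $D\,\mathbb E_e^s\tau_x=\log x+O(1)$. Scheffé's lemma then gives convergence in $L^1$.

Up to a bounded term, $\log\rho_{t-1}-Dt$ is a martingale with increments $\log w_t-D+h_{\log w}(S_{t+1})-h_{\log w}(S_t)$. Their stationary variance is $\sigma^2$. If $\sigma=0$, every closed walk of length $k$ would have product $e^{Dk}$, contrary to Assumption 6. The last claim follows by evaluating the functional central limit theorem for finite Markov chains at the time $\tau_x\sim(\log x)/D$. ∎

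## Appendix B. The Rate and Its Optimality

**Proof of Theorem 4.** Let $k=\min\{H,\ell\}$ and $U=\sum_{t<k}\rho_t$. Then $\mathbb E_bU=k$ and $U\le k\varepsilon^{-k}\le k\sqrt n$, so $\mathbb E_bU^2\le k^2\sqrt n$. By Chebyshev's inequality,
$$\mathbb P\Big(\sum_{i\le n}W_H^i(1)<nk/2\Big)\le4/\sqrt n.\tag{4}$$

Suppose that $H\ge\ell$, and take $x=2n/\delta$. By Lemma 11(2), $W_H^i(\bar f)=Y_x^i$ for every $i$, except with probability $\delta/2$. By Lemma 12 and Chebyshev's inequality,
$$\Big|\sum_iY_x^i\Big|\le nB_f+10n\sqrt{B_fm}/\delta,$$
except with probability $\delta/2$. Divide by the lower bound $n\ell/2$ from (4). The claim follows because (3) gives $|\nu_H(f)-\nu(f)|\le B_f/\ell$.

Suppose instead that $H<\ell$. The variable $W_H(f-\nu_H(f))$ has mean zero and absolute value at most $U$. The sum of $n$ copies is therefore at most $Hn^{3/4}/\sqrt\delta$ in absolute value, except with probability $\delta$. By (4), the error is at most $2n^{-1/4}/\sqrt\delta$. This is at most $4/(\ell\delta)$, because $n^{1/4}\ge2^{\ell/2}\ge\ell/2$. ∎

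**Proof of Theorem 5.** We use a standard combination lock, closed into a cycle. There is one observation and there are two actions, *go* and *quit*. The evaluation policy always chooses *go*, and the behavior policy chooses it with probability $\varepsilon$. Starting from state $0$, *go* advances around the cycle $0,1,\dots,L+b-1$, while *quit* leads to an absorbing state with no reward.

In the first POMDP all rewards are zero. In the second, *go* pays one in states $L,\dots,L+b-1$. The values of $g$ are $0$ and $b/(L+b)$, and the spans of $h_R$ are $0$ and $bL/(L+b)\le b$. Also $\mathbb E_b^s\sqrt{\rho_0}=\sqrt\varepsilon\le1/2$, so $m=1$.

Couple the actions in the two POMDPs. The datasets coincide unless some trajectory begins with $L$ choices of *go*, which has probability at most $n\varepsilon^L\le1/4$. When they coincide, the common estimate is at distance at least $b/(2(L+b))$ from one of the two values. The two error probabilities thus sum to at least $3/4$. ∎

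## Appendix C. The Limit Law

Fix a function $f$. For $\theta>0$ and $0\le k\le\infty$, define
$$\varphi_k(s,\theta)=\mathbb E_b^se^{\mathrm i\theta W_k(f)},\qquad u_k(s,\theta)=\frac{\varphi_k(s,\theta)-1}{\theta}.$$
Since $|e^{\mathrm iy}-1|\le2\sqrt{|y|}$, the remark after Lemma 11 gives $|\varphi_k-1|\le C\sqrt\theta$. It also shows that $u_k\to u_\infty$ uniformly on compact subsets of $(0,\infty)$.

We have $W_{k+1}(f)=w_0(f(X_0)+W_k')$, where $W_k'$ is the corresponding sum started from $S_1$. Conditioning on $X_0$ and changing measure gives
$$u_{k+1}(s,\theta)=\mathbb E_e^s\,u_k(S_1,\theta w_0)+G_k(s,\theta),\qquad G_k(s,\theta)=\mathbb E_e^s\Big[\varphi_k(S_1,\theta w_0)\frac{e^{\mathrm i\theta w_0f(X_0)}-1}{\theta w_0}\Big].\tag{5}$$
Uniformly in $k$, $s$ and $\theta$,
$$|G_k(s,\theta)-\mathrm i\,\mathbb E_e^sf(X_0)|\le C\sqrt\theta,\qquad|G_k(s,\theta)|\le2/\theta.\tag{6}$$

By (5), the process $u_{H-t}(S_t,\theta\rho_{t-1})+\sum_{j<t}G_{H-1-j}(S_j,\theta\rho_{j-1})$ is a martingale under $\pi_e$. Stop it at $\tau\wedge H$, where $\tau=\tau_x$. Using $u_0=0$, (6) and Lemma 11(3), we obtain
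$$u_H(s,\theta)=\mathrm i\,\mathbb E_e^s\sum_{t<\tau\wedge H}f(X_t)+\mathbb E_e^s\big[u_{H-\tau}(S_\tau,\theta\rho_{\tau-1});\tau<H\big]+O(\sqrt{\theta x}).\tag{7}$$
For $H=\infty$, first stop at $\tau\wedge j$. The remainder on $\{\tau>j\}$ is at most $C\theta^{-1/2}\mathbb E_e^s\rho_{j-1}^{-1/2}$, which tends to zero.

**Proof of Lemma 3.** Take $f=1$ and fix $\theta>0$. Apply (7) at $\theta_n=\theta/(nT_n)$ with $x=1/\theta_n$. The second term has modulus at most $2$, so
$$u_H(s,\theta_n)=\mathrm i\,\mathbb E_e^s(\tau\wedge H)+O(1).$$
Now $|(\tau\wedge H)/T_n-1|\le|D\tau/\log n-1|$. The right side tends to zero in $L^1$ by Lemma 13, because $\log x\sim\log n$. Hence $n(\varphi_H(s,\theta_n)-1)\to\mathrm i\theta$ for each $s$. After averaging over $d_0$, the characteristic function of $\sum_iW_H^i(1)/(nT_n)$ tends to $e^{\mathrm i\theta}$. ∎

**Proof of Theorem 7.** We may assume that $\nu(f)=0$. Write $h=h_f$.

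*Step 1: infinite horizon.* Let $v(s,\theta)=u_\infty(s,\theta)-\mathrm ih(s)e^{-\theta}$. By (5),
$$\Gamma(s,\theta):=v(s,\theta)-\mathbb E_e^sv(S_1,\theta w_0)=G_\infty(s,\theta)-\mathrm ih(s)e^{-\theta}+\mathrm i\,\mathbb E_e^s[h(S_1)e^{-\theta w_0}].$$
The defining equation of $h$ cancels the limit of the right side at $\theta=0$. Thus, by (6), $\Gamma$ is continuous and $|\Gamma|\le C\min\{\sqrt\theta,1/\theta\}$. Since $|v|\le C\theta^{-1/2}$, Lemma 11(1) allows us to iterate indefinitely:
$$v(s,\theta)=\sum_{t\ge0}\mathbb E_e^s\,\Gamma(S_t,\theta\rho_{t-1}).$$

We use the following case of the Markov renewal theorem (Alsmeyer, 1997; see Roitershtein, 2007, Theorem 2.5). Let a finite irreducible chain carry bounded increments $q_t$ with stationary mean $D>0$. Suppose there are no $\alpha>0$ and function $a$ such that $q_0\in a(S_0)-a(S_1)+\alpha\mathbb Z$ almost surely under stationarity. If each $F(s,\cdot)$ is continuous and decays exponentially at both ends, then
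$$\lim_{y\to-\infty}\sum_{t\ge0}\mathbb E^sF\Big(S_t,\,y+\sum_{j<t}q_j\Big)=\frac1D\sum_{s'}\nu(S_0=s')\int_{\mathbb R}F(s',y)\,dy .$$

Take $q_t=\log w_t$ and $F(s,y)=\Gamma(s,e^y)$. Summing around closed walks shows that Assumption 6 excludes such an $\alpha$ and $a$. Therefore $u_\infty(s,\theta)\to\mathrm ih(s)+\mathrm i\beta_f-\gamma_f$ as $\theta\downarrow0$, where the real constants $\beta_f,\gamma_f$ are defined by
$$\mathrm i\beta_f-\gamma_f=\frac1D\sum_s\nu(S_0=s)\int_0^\infty\Gamma(s,\theta)\,\frac{d\theta}\theta.\tag{8}$$

*Step 2: the scale.* Put $W=W_\infty(f)$ and $\widetilde W=W-\rho_0f(X_0)$. Then
$$\operatorname{Re}\Gamma(s,\theta)=\theta^{-1}\mathbb E_b^s[\cos\theta W-\cos\theta\widetilde W].$$
Since $W-\widetilde W$ is bounded, the difference of cosines is at most $\min\{2,\,C\theta^{3/2}(1+|W|)^{1/2}\}$ in absolute value. As $\mathbb E_b^s|W|^{1/2}<\infty$, Fubini's theorem applies in (8). The identity $\int_0^\infty(1-\cos\theta y)\theta^{-2}d\theta=\pi|y|/2$ gives the stated formula for $\gamma_f$.

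*Step 3: positivity.* If (2) holds, telescoping and $\rho_t\to0$ give $W=k(S_0)$. Then $u_\infty(s,\theta)\to\mathrm ik(s)$, so $\gamma_f=0$.

Conversely, suppose that $W$ is almost surely constant from some starting state. Conditioning on the first transition shows that it is constant from each successor under $\pi_e$. By irreducibility it is constant from every state, and these constants satisfy (2).

So if $f$ is not degenerate, $W$ is nonconstant from every state. There is then $\theta_0>0$ such that $|\varphi_\infty(s,\theta)|<1$ for all $s$ and $0<\theta\le\theta_0$. Consequently $\psi=(1-|\varphi_\infty|)/\theta$ is at least some $c>0$ on $[\varepsilon\theta_0,\theta_0]$. Conditioning on $X_0$ and using the triangle inequality,
$$1-|\varphi_\infty(s,\theta)|\ge\mathbb E_b^s\big[1-|\varphi_\infty(S_1,\theta w_0)|;\,w_0>0\big]=\theta\,\mathbb E_e^s\psi(S_1,\theta w_0).$$
Thus $\psi(S_t,\theta\rho_{t-1})$ is a nonnegative supermartingale under $\pi_e$. Stopping at $\tau_x$ with $x=\varepsilon\theta_0/\theta$ gives $\psi(s,\theta)\ge c$ for all $\theta\le\varepsilon\theta_0$. Since $-\operatorname{Re}u_\infty\ge\psi$, we have $\gamma_f\ge c$.

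*Step 4: general horizons.* Fix $\theta,\eta>0$, and let $\theta_n=\theta/n$, $x=\eta/\theta_n$ and $\tau=\tau_x$. Since $\log x=\log n+O(1)$, Lemma 13 gives
$$\mathbb P_e^s(\tau<H-j)\to\Phi(z)\quad\text{for every fixed }j\ge0.\tag{9}$$
By (3) and (7),
$$u_H(s,\theta_n)=\mathrm ih(s)-\mathrm i\,\mathbb E_e^s[h(S_H);\tau\ge H]+\mathbb E_e^s\big[u_{H-\tau}(S_\tau,\theta_n\rho_{\tau-1})-\mathrm ih(S_\tau);\tau<H\big]+O(\sqrt\eta).$$

The second term is absent if $H=\infty$, and otherwise tends to zero. Indeed, by (9) its event differs with probability $o(1)$ from $\{\tau\ge H-j\}\in\mathcal F_{H-j}$. The term is therefore at most $\max_{s'}|\mathbb E_e^{s'}h(S_j)|+o(1)$ in modulus. By aperiodicity, this maximum tends to zero as $j\to\infty$.

In the third term, $\theta_n\rho_{\tau-1}$ lies in $[\eta,\eta/\varepsilon]$. By (9), the probability that $0<H-\tau\le j$ tends to zero for each $j$. We may therefore replace $u_{H-\tau}$ by $u_\infty$ with error $o(1)$. By Step 1, the integrand then approaches $\mathrm i\beta_f-\gamma_f$ uniformly as $\eta\downarrow0$.

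Letting first $n\to\infty$ and then $\eta\downarrow0$ yields
$$n\big(\varphi_H(s,\theta/n)-1\big)\to\theta\big(\mathrm ih(s)+\Phi(z)(\mathrm i\beta_f-\gamma_f)\big).$$
Average over $d_0$, and use complex conjugation for negative $\theta$. By Lévy's continuity theorem, $n^{-1}\sum_iW_H^i(f)$ converges to the stated law. Dividing by the normalized total weight, which tends to one by Lemma 3, completes the proof. ∎

**Proof of Corollary 8.** Theorem 4 and (3) give $\hat\mu(f)-\nu(f)=O_P(1/T_n)$ for every fixed $f$. In the first two rows, the error equals $\hat\mu(f)$ times the ratio of the limiting denominator in (1) to its estimate. That ratio tends to one.

Under $\pi_e$, the long-run partial model is irreducible on $\Omega(\mathcal S_e)$. Its stationary law is the observation marginal of $\nu$, and its return per step is $g$. Its differential values satisfy
$$Q(o,a)=\sum_{o'}\bar p(o,a,o')\big(\bar R(o,a,o')-g+V(o')\big),\qquad V(o)=\sum_a\pi_e(o,a)Q(o,a).$$
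In particular, $\nu(\Delta\mathbf 1\{o,a\})=0$ for each pair $(o,a)$.

Only transitions in the support of $\nu$ receive positive weight. With probability tending to one, the estimated model therefore has the same support as its limit. It is then irreducible, and its stationary observation–action law $\hat\omega(o,a)$ tends in probability to $\nu(\mathbf 1\{o,a\})$. When $\Delta$ is averaged under the stationary estimated model, the $V$ and $Q$ terms cancel. Hence
$$\hat g-g=\sum_{o,a}\frac{\hat\omega(o,a)}{\hat\mu(\mathbf 1\{o,a\})}\;\hat\mu(\Delta\mathbf 1\{o,a\}).$$
Each fraction tends to one, and each remaining factor is $O_P(1/T_n)$. ∎

## Appendix D. Single Trajectories and Hidden Types

**Lemma 14** *Let $f$ be nondegenerate with $\nu(f)=0$. There are $c,K>0$ such that, for all $x\ge1$, the event*
$$E_x=\{x\le W_\infty(1)\le Kx,\ \ |W_\infty(f)|\ge cx\}$$
*has probability at least $c/x$ under $\pi_b$.*

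*Proof.* Let $\tau=\tau_x$ and $U=\sum_{t<\tau}\rho_t$. Lemma 11(3) gives $\mathbb E_eU\le K_1x/2$, where $K_1=16m+2/\varepsilon$. Therefore
$$\mathbb P_b(\tau<\infty,\ U\le K_1x)=\mathbb E_e[\rho_{\tau-1}^{-1};\,U\le K_1x]\ge\varepsilon/(2x).$$

By Step 3 above, whose argument for this point does not use Assumption 6, $W_\infty(f)$ is nonconstant from each state. So there is $c_1>0$ with $\mathbb P_b^s(|W_\infty(f)-y|\ge c_1)\ge2c_1$ for all $s$ and all real $y$. Choose $K_2$ with $\mathbb P_b^s(W_\infty(1)>K_2)\le c_1$ for all $s$.

Given $\mathcal F_\tau$, each weighted sum equals its past plus $\rho_{\tau-1}$ times a fresh sum started from $S_\tau$. On the event in the display, we thus have $|W_\infty(f)|\ge c_1x$ and $x\le W_\infty(1)\le(K_1+K_2/\varepsilon)x$ with conditional probability at least $c_1$. ∎

**Proof of Theorem 9.** Assume that $\nu(f)=0$, and let $Z_n=\sum_{i\le n}W_\infty^i(1)$.

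*Part 1.* Let $I_j$ be the indicator of $Z_{2^j}\le j2^j/D$. By Lemma 3, $\mathbb EI_j\to1$, so $\mathbb E\sum_{j\le N}(1-I_j)/j=o(\log N)$. Hence $\sum_{j\le N}I_j/j$ diverges in probability, and by monotonicity it diverges almost surely. Since $Z_n$ is nondecreasing, it follows that $\sum_n1/(1+Z_n)=\infty$ almost surely.

By Lemma 14 and the conditional Borel–Cantelli lemma, there are almost surely infinitely many $n$ for which trajectory $n$ lies in $E_x$ with $x=1+Z_{n-1}$. For these $n$,
$$Z_n\le(K+1)x,\qquad|Z_n\hat\mu_n(f)-Z_{n-1}\hat\mu_{n-1}(f)|\ge cx .$$
Thus $|\hat\mu_n(f)|+|\hat\mu_{n-1}(f)|\ge c/(K+1)$ infinitely often.

*Part 2.* For large $n$, Theorem 4 gives $\mathbb P(|\hat\mu_n(f)|>y)\le C/(y\log n)+4/\sqrt n$ for all $y>0$. Since $\hat\mu_n(f)$ is bounded, integrating against $2y\,dy$ gives the upper bound.

For the lower bound, take $x=2n(\log n)/D$. For each $i$, consider the event that trajectory $i$ lies in $E_x$, while the others have total weight below $x$ and satisfy $|\sum_{j\ne i}W_\infty^j(f)|\le cx/2$. By Lemma 3 and Theorem 4, the conditions on the other trajectories hold with probability tending to one. These $n$ events are disjoint, so their union has probability at least $(1-o(1))nc/x$, which has order $1/\log n$. On the union, $|\hat\mu_n(f)|\ge c/(2K+2)$.

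*Part 3.* Let $x_j=2^jj^{3/4}$. The following three events have summable probabilities in $j$.

- Two of the first $2^{j+1}$ trajectories have $\sup_t\rho_t>x_j$. By Lemma 11(2), the probability is at most $4j^{-3/2}$.
- We have $\max_{k\le2^{j+1}}|\sum_{i\le k}(Y_{x_j}^i-\mathbb E_bY_{x_j})|>2^jj^{15/16}$. By Lemma 12, applied after rescaling $f$, and Kolmogorov's maximal inequality, the probability is $O(j^{-9/8})$.
- One of the two halves of the first $2^j$ trajectories has total weight below $c'j2^j$. By (4), the probability is $O(2^{-j/2})$ for a sufficiently small $c'>0$.

Almost surely, none of these occurs for large $j$. Let $2^j\le n<2^{j+1}$. Every retained trajectory then satisfies $W_\infty^i(f)=Y_{x_j}^i$. The omitted term is a difference of two partial sums, and $\mathbb E_bY_{x_j}$ is bounded. The retained numerator is therefore $O(2^jj^{15/16})$. One of the two halves is retained entirely, so the denominator is at least $c'j2^j$. The ratio tends to zero. ∎

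**Proof of Theorem 10.** Condition on the class of each trajectory. Almost surely, the class sizes satisfy $n_j/n\to\lambda_j$, so $\log n_j\sim\log n$. By Lemma 3, the total weight of class $j$ is $(1+o_P(1))\,n\lambda_jT_{n,j}$. By Theorem 4 and (3), the weighted average of $f$ within that class tends in probability to $\nu_j(f)$. The estimate $\hat\mu(f)$ is the average of these finitely many class averages, weighted by their total weights. This proves the claim conditionally, and bounded convergence removes the conditioning. ∎
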